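# Horizon blow-up at the boundary of the viability kernel in continuous-time linear model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampled-data Model Predictive Control (MPC) without terminal constraints for linear continuous-time systems, and ask when one prediction horizon is recursively feasible on the whole interior of the viability kernel. We assume a compact convex state constraint set, an input polytope in general position, and that no saturated input balances an unstable real mode within the state constraints. This covers every controllable single-input plant without positive real eigenvalues. We prove that such a horizon exists if and only if the finite-horizon feasible sets reach the kernel in finite time. The criterion is the same for all smooth convex stage costs that are strongly convex in the input and all finite convex terminal costs. A quantitative version bounds the horizon from below. For positive definite quadratic stage costs without terminal cost, and feasible sets that converge no faster than exponentially, the shortest stabilising horizon at distance $\varepsilon$ from the boundary has exact order $\ln(1/\varepsilon)$. For a chain of $n$ integrators with bounded position and input, and wide bounds on the other states, one horizon suffices for recursive feasibility if and only if $n\le3$.

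## I. Introduction

MPC without terminal constraints is easy to set up, but its optimisation problem may become infeasible along the closed loop. At best, feasibility is maintained on the viability kernel $\mathcal A$, the set of states from which the constraints can be met forever. For stabilisable linear systems with convex constraints and quadratic costs, each compact subset of $\operatorname{int}\mathcal A$ is stabilised by a sufficiently long horizon. This was shown by Boccia, Grüne and Worthmann [1] in discrete time and by Esterhuizen, Worthmann and Streif [2] in continuous time. Their estimates diverge near $\partial\mathcal A$. However, a short horizon works on the boundary in the double integrator example of [2]. That paper therefore asks for conditions under which the horizon does not blow up, and suggests the theory of barriers [3] as a tool.

One sufficient condition is classical. If the sets $\mathcal A_S$ of states that are feasible for horizon $S$ become stationary, then for a long horizon *every* admissible input preserves feasibility, see [4]. In discrete time, stationarity follows from boundedness of the infinite-horizon value function on $\mathcal A$, see [5]. But MPC applies *optimal* inputs, which may preserve feasibility when others do not. For a fixed design this can be tested by bilevel programming [6], and heavier terminal or tail weights enlarge the certified region [7], [8]. These results leave open whether a good cost can make up for the lack of stationarity.

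In this paper, we show that in continuous time it cannot, under Assumptions A1–A4 below. If horizon $T$ is recursively feasible on $(1-\varepsilon)\mathcal A$, then $\mathcal A_{T+L}$ exceeds $\mathcal A$ by a relative amount $\Delta$ with
$$\Delta^{10}\le C(1+T)^2\varepsilon^{1/(n+1)}.$$
Here $L$ depends only on the plant and the constraints. Stationarity is thus necessary as well as sufficient, and no choice of cost saves more than about $L$ time units. For recursive feasibility, this answers the question of [2] under our assumptions. For asymptotic stability, it yields a necessary condition and, in the cases named in the abstract, the exact order of the blow-up.

The proof exploits a conflict of regularity. On a barrier, the only viable control is bang-bang, whereas MPC computes a continuous control at states in $\operatorname{int}\mathcal A_T$. Both facts are known in other forms, see [3] and [9], respectively. The main difficulty is that a barrier may leave $\operatorname{int}\mathcal A_T$ before its control jumps. We overcome it by selecting a barrier whose distance from $\partial\mathcal A_T$ can be controlled up to the jump.

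Section II fixes the setting, and Section III contains the main theorem. Section IV treats the Linear-Quadratic (LQ) case, Section V treats chains of integrators, and Section VI concludes. Two proofs are deferred to the appendix.

**Notation:** $|\cdot|$ is the Euclidean norm and $\mathcal B(y,\rho)$ the closed ball of radius $\rho$ about $y$. $N(y)$ is the normal cone of $\mathcal A$ at $y$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the plant, constraints, costs and time shift, but not on $T$, $\varepsilon$ or the states considered.

## II. Problem setting

We consider the system
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in X\subset\mathbb R^n,\quad u(t)\in U\subset\mathbb R^m. \tag{1}$$
A *trajectory* is a solution $(x,u)$ of the differential equation with measurable $u$ taking values in $U$. It is *admissible* on an interval if $x$ remains in $X$ there, and *viable* if it is admissible on $[0,\infty)$. We impose the following assumptions.

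- **(A1)** $X$ is compact and convex, $U$ is a polytope, and both contain the origin in their interior.
- **(A2)** The pair $(A,Bw)$ is controllable for every edge vector $w$ of $U$.
- **(A3)** If $A^\top p=\lambda p$ with $\lambda>0$ and $p\ne0$, and $v$ minimises $\langle B^\top p,\cdot\rangle$ on $U$, then $Ax+Bv\neq0$ for all $x\in X$.

Assumption A2 is the general position condition of [10]. It holds for generic $(A,B)$ and reduces to controllability if $m=1$. Assumption A3 is void if $A$ has no positive real eigenvalue.

**Definition 1.** The *feasible set* $\mathcal A_S$ consists of the initial states of trajectories that are admissible on $[0,S]$. The *viability kernel* $\mathcal A$ consists of the initial states of viable trajectories. Their *gap* is
$$\Delta(S):=\min\{\Delta\ge0:\ \mathcal A_S\subseteq(1+\Delta)\mathcal A\}.$$
The feasible sets are *stationary* if $\mathcal A_S=\mathcal A$ for some $S<\infty$.

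These sets are compact and convex, $\mathcal A_S$ shrinks as $S$ grows, and $\mathcal B(0,r_0)\subseteq\mathcal A$ for some $r_0>0$, cp. [2].

Given a time shift $\delta>0$ and a horizon $T\in\{\delta,2\delta,\dots\}$, MPC minimises
$$J_T(x,u)=\int_0^T\ell(x(t),u(t))\,dt+F(x(T)) \tag{2}$$
over all trajectories that start at the current state and are admissible on $[0,T]$. It applies the optimal control for time $\delta$ and then repeats. As in [2], controls are not restricted to be piecewise constant.

- **(A4)** The stage cost $\ell$ is convex and $C^2$ on $\mathbb R^{n+m}$, with $\nabla^2_{uu}\ell$ positive definite on $X\times U$. The terminal cost $F:\mathbb R^n\to\mathbb R$ is convex.

The case $F=0$ is included. By weak compactness, a minimiser exists for each state in $\mathcal A_T$.

**Definition 2.** MPC is *recursively feasible on* $\mathcal S$ if, for each initial state in $\mathcal S$, the minimisers can be chosen such that every iteration is feasible. For $\varepsilon\in(0,1)$, $T_{\rm f}(\varepsilon)$ is the shortest horizon that is recursively feasible on $(1-\varepsilon)\mathcal A$. The shortest horizon that also renders the origin asymptotically stable, with $(1-\varepsilon)\mathcal A$ in its basin of attraction, is $T_{\rm s}(\varepsilon)$. Either is $\infty$ if no such horizon exists.

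A closed loop that remains feasible is a viable trajectory. Hence, recursive feasibility on $\mathcal S$ implies that from each state in $\mathcal S$ some optimal trajectory stays in $\mathcal A$ on $[0,\delta]$. Our lower bounds use only this consequence.

## III. Recursive feasibility near the boundary

### A. Barriers

For $p\in\mathbb R^n$, we write $p(t):=e^{-A^\top t}p$. Any two trajectories satisfy
$$\langle p(t),x(t)-x'(t)\rangle=\langle p,x(0)-x'(0)\rangle+\int_0^t\langle B^\top p(s),u(s)-u'(s)\rangle\,ds. \tag{3}$$
Part (a) of the next result is a convex version of the minimum principle in [3].

**Proposition 1.** *Let A1 and A2 hold. Let $(x_y,u_y)$ be a viable trajectory from $y\in\partial\mathcal A\cap\operatorname{int}X$, and let $\theta(y)\in(0,\infty]$ be the first time at which it reaches $\partial X$.*

*(a) If $p\in N(y)\setminus\{0\}$, then $p(t)\in N(x_y(t))$ for all finite $t\le\theta(y)$. For almost all $s<\theta(y)$, $u_y(s)$ is the unique minimiser of $\langle B^\top p(s),\cdot\rangle$ on $U$, and thus a vertex.*

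*(b) If $t\le\min\{\theta(y),\bar t\}$ with $\bar t<\infty$, every trajectory $(x,u)$ with $x(t)\in\mathcal A$ satisfies*
$$\int_0^t|u-u_y|\,ds\le C(\bar t)\,|x(0)-y|^{1/(n+1)}. \tag{4}$$

*Proof.* (a) Let $t<\theta(y)$, and let $(x,u)$ be any trajectory with $x(t)\in\mathcal A$. Its convex combination with $(x_y,u_y)$, with a small weight on $(x,u)$, is admissible on $[0,t]$ and ends in $\mathcal A$. It therefore starts in $\mathcal A$, so that $\langle p,x(0)-y\rangle\le0$.

Now apply (3). Choosing $u=u_y$ and any $x(t)\in\mathcal A$ gives $p(t)\in N(x_y(t))$, which extends to $t=\theta(y)$ by continuity. Choosing $x(t)=x_y(t)$ and any $u$ gives the minimum condition. By A2, the analytic functions $f_w(s):=\langle B^\top p(s),w\rangle$, with $w$ an edge vector, have isolated zeros. Away from these zeros the minimiser is unique.

(b) Take $p\in N(y)$ with $|p|=1$ and put $\zeta:=|x(0)-y|$. We may assume $\zeta\le1$. The vector $u(s)-u_y(s)$ is a nonnegative combination of the edges leaving the vertex $u_y(s)$. Hence, by (a) and (3),
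$$c\int_0^t\min_w|f_w|\;|u-u_y|\,ds\le\int_0^t\langle B^\top p(s),u-u_y\rangle\,ds\le\zeta. \tag{5}$$
By A2, $\max_{j<n}|f_w^{(j)}|\ge c$ on $[0,\bar t]$, uniformly in $p$. Since the derivatives are bounded, $[0,\bar t]$ splits into a bounded number of intervals, on each of which one of them has modulus at least $c/2$.

If $|f^{(j)}|\ge1$ on an interval and $j\ge1$, the set $\{|f|\le\beta\}$ has measure at most $C_j\beta^{1/j}$ there [11]. Thus $\{\min_w|f_w|\le\beta\}$ has measure at most $C\beta^{1/n}$ for $\beta\le1$. By (5), the left side of (4) is at most $C(\zeta/\beta+\beta^{1/n})$. Take $\beta=\zeta^{n/(n+1)}$, or let $\beta\to0$ if $\zeta=0$. ∎

By (4), all viable trajectories from $y$ agree up to time $\theta(y)$. We call this arc the *barrier from $y$*. It lies in $\partial\mathcal A$. Inequality (4) also shows that $\theta$ is lower semicontinuous, and that $y'\mapsto u_{y'}\in L^1(0,t)$ is continuous at $y$ for $t<\theta(y)$. Since velocities are bounded, $\theta(y)\ge c\operatorname{dist}(y,\partial X)$.

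Assumption A3 enters only through the next proposition.

**Proposition 2.** *Let A1–A3 hold. There are $L,\eta_0>0$, depending only on $(A,B,X,U)$, such that every barrier with $\theta(y)\ge L$ satisfies $\int_0^L|u_y-v|\,ds>\eta_0$ for all vertices $v$ of $U$.*

*Proof.* Otherwise, there are barriers with $\theta(y_k)\ge k$ and $\int_0^k|u_{y_k}-v|\,ds\le1/k$ for a fixed vertex $v$ and infinitely many $k$. Passing to the limit with unit normals, we obtain a viable trajectory $(x,v)$ with constant control and a vector $p\ne0$. For all $t\ge0$, we have $p(t)\in N(x(t))$, and $v$ minimises $\langle B^\top p(t),\cdot\rangle$ on $U$. The function $\langle p(t),x(t)\rangle\ge r_0|p(t)|$ has derivative $\langle B^\top p(t),v\rangle\le0$. So $p(\cdot)$ is bounded on $[0,\infty)$.

Let $\mathcal C$ be the set of all $p$ for which $p(\cdot)$ is bounded on $[0,\infty)$ and $v$ minimises $\langle B^\top p(t),\cdot\rangle$ for all $t\ge0$. This is a nonzero closed convex cone, and it is pointed by controllability. For large $\mu$, it is invariant under
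$$(\mu I+A^\top)^{-1}=\int_0^\infty e^{-\mu t}e^{-A^\top t}\,dt.$$
Brouwer's theorem, applied to a compact base of $\mathcal C$, yields $\bar p\in\mathcal C\setminus\{0\}$ with $A^\top\bar p=\lambda\bar p$. Boundedness of $\bar p(\cdot)$ gives $\lambda\ge0$.

The time averages of $x(\cdot)$ accumulate at some $x_v\in X$ with $Ax_v+Bv=0$. Since $B^\top\bar p\neq0$ and $0\in\operatorname{int}U$, we get $\lambda\langle\bar p,x_v\rangle=-\langle B^\top\bar p,v\rangle>0$. Thus $\lambda>0$, which contradicts A3. ∎

### B. Optimal controls near a barrier

Regularity of optimal controls under state constraints is classical, cp. [9]. We need an explicit bound for an arbitrary convex set $X$, which is proved in the appendix.

**Proposition 3.** *Let A1, A2 and A4 hold, and let $\mathcal B(x_0,\rho)\subseteq\mathcal A_T$ with $\rho\in(0,1]$. Put $H:=(1+T)/\rho$. After modification on a null set, every optimal control for $x_0$ satisfies*
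$$|u^\star(t)-u^\star(s)|\le CH|t-s|^{1/2}\qquad\forall\,s,t\in[0,\delta/2].$$

Such a control can follow a barrier only if the barrier hardly switches and meets $\partial X$ almost tangentially.

**Proposition 4.** *Let A1, A2 and A4 hold. There are $c_1,C_1>0$ with the following property. Let horizon $T$ be recursively feasible on $(1-\varepsilon)\mathcal A$, and put $a:=\varepsilon^{1/(n+1)}$. Let $y\in\partial\mathcal A$ and $\mathcal B(y,\rho)\subseteq\mathcal A_T$ with $\rho\in(0,1]$. Suppose that $aH^2\le c_1$, where $H:=(1+T)/\rho$.*

*(a) With $t_y:=\min\{\theta(y),\delta/2\}$, some vertex $v(y)$ satisfies $\int_0^{t_y}|u_y-v(y)|\,ds\le C_1a$.*

*(b) If $\theta(y)\le\delta/4$, then for all $h\in(0,\theta(y)]$*
$$\operatorname{dist}\big(x_y(\theta(y)-h),\partial X\big)\le C_1(a+Hh^{3/2}).$$

*Proof.* Let $(x^\star,u^\star)$ be an optimal trajectory from $(1-\varepsilon)y$ that stays in $\mathcal A$ on $[0,\delta]$. Since $\varepsilon\le a\le c_1\rho^2$, Proposition 3 applies with radius $\rho/2$ if $c_1$ is small. By (4),
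$$\int_0^{t_y}|u^\star-u_y|\,ds\le Ca,\qquad \max_{[0,t_y]}|x^\star-x_y|\le Ca. \tag{6}$$

(a) Let $3\mu$ be the least distance between two vertices. Suppose that, at some time in $[0,t_y]$, $u^\star$ is at distance at least $\mu$ from all vertices. Since $t_y\ge c\rho\ge cH^{-2}$, it remains at distance at least $\mu/2$ on a subinterval of length $cH^{-2}$. As $u_y$ takes values in the vertices, this contradicts (6) for small $c_1$.

By continuity, $u^\star$ therefore stays within $\mu$ of a single vertex $v(y)$. Wherever $u_y\ne v(y)$, we have $|u^\star-u_y|\ge2\mu$. So (6) gives the claim.

(b) Write $\theta=\theta(y)$, and let $\xi$ be a unit outer normal of $X$ at $x_y(\theta)$. The function $f(t):=\langle\xi,x^\star(t)-x_y(\theta)\rangle$ is nonpositive, and $f(\theta)\ge-Ca$ by (6). On $[0,\delta/2]$, its derivative is $\tfrac12$-Hölder with constant $CH$. Hence,
$$f(\theta-h)\ge f(\theta-h)+f(\theta+h)\ge2f(\theta)-CHh^{3/2}.$$
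Using (6) again, $\langle\xi,x_y(\theta)-x_y(\theta-h)\rangle\le C(a+Hh^{3/2})$. The left side bounds the distance to $\partial X$. ∎

We also need an elementary fact about the convex body $\mathcal A$.

**Proposition 5.** *Let $y\in\partial\mathcal A$, and suppose that $\langle p,y'-y\rangle\le o(|y'-y|)$ as $y'\to y$ in $\partial\mathcal A$. Then $p\in N(y)$ or $-p\in N(y)$.*

*Proof.* Otherwise, there are $z_\pm\in\operatorname{int}\mathcal A$ with $\pm\langle p,z_\pm-y\rangle>0$. For small $s>0$, the point $y+s(z_+-y)$ lies in $\mathcal A$, while $y-s(z_--y)$ does not. The segment between them contains some $y'\in\partial\mathcal A$. It satisfies $\langle p,y'-y\rangle\ge cs$ and $|y'-y|\le Cs$, a contradiction. ∎

### C. Main result

**Theorem 1.** *Let A1–A4 hold, and let $L$ be as in Proposition 2. There is $C>0$ such that, for all $\varepsilon\in(0,1)$ and every horizon $T$ that is recursively feasible on $(1-\varepsilon)\mathcal A$,*
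$$\Delta(T+L)^{10}\le C\,(1+T)^2\,\varepsilon^{1/(n+1)}. \tag{7}$$

*Proof.* Put $S:=T+L$ and $a:=\varepsilon^{1/(n+1)}$, and assume $\Delta(S)>0$. There is $y_0\in\partial\mathcal A$ with $(1+\Delta(S))y_0\in\mathcal A_S$. By convexity,
$$\mathcal B(y_0,d)\subseteq\mathcal A_S\subseteq\mathcal A_T,\qquad d:=c\,\Delta(S)\le1.$$
We suppose that
$$a\le c_*\,d^{10}(1+T)^{-2} \tag{8}$$
and derive a contradiction for a sufficiently small constant $c_*$. All other constants are independent of $c_*$.

*Step 1: selection of a barrier.* By (8), Proposition 4 applies with $\rho=d/2$ to each $y\in\partial\mathcal A\cap\mathcal B(y_0,d/2)$. On this set, $t_y\ge cd$, which is much larger than $a$. As $u_y$ depends continuously on $y$ in $L^1$, the vertex $v(y)$ is locally constant.

The radial projection onto $\partial\mathcal A$ is Lipschitz near $\partial\mathcal A$. So, for a suitable $R=cd\le d/2$, each point of
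$$Y:=\partial\mathcal A\cap\mathcal B(y_0,R)$$
is joined to $y_0$ by a path in $\partial\mathcal A\cap\mathcal B(y_0,d/2)$. Thus $v(y)=v$ is constant on $Y$.

Let $\eta:=(2+8/\delta)C_1a$. For $y\in Y$, define $D_y(t):=\int_0^t|u_y-v|\,ds$ and
$$b(y):=\inf\{t\ge0:\ t=\theta(y)\ \text{ or }\ D_y(t)=\eta(1+t)\}.$$
This is the time at which the barrier reaches $\partial X$ or departs noticeably from the control $v$. By (8), $\eta(1+L)\le\eta_0$, so Proposition 2 gives $0<b(y)<L$. The continuity properties noted after Proposition 1 show that $b$ is lower semicontinuous.

As in Ekeland's variational principle, let $\bar y$ minimise $b(y)+K|y-y_0|$ on $Y$, where $K:=2L/R$. Write $\bar b:=b(\bar y)$ and $\bar x:=x_{\bar y}$. Then
$$|\bar y-y_0|\le R/2,\qquad b(y)\ge\bar b-K|y-\bar y|\quad\forall\,y\in Y. \tag{9}$$

*Step 2: the selected barrier stays inside $\mathcal A_T$.* We claim that, for some constant $c_2>0$,
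$$\operatorname{dist}\big(\bar x(\bar b-h),\partial\mathcal A_T\big)\ge c_2d^2h-\eta\qquad\forall\,h\in(0,\bar b]. \tag{10}$$
Fix $h$, and put $t:=\bar b-h$ and $r:=h/K\le R/2$. Let $P:=\partial\mathcal A\cap\mathcal B(\bar y,r)\subseteq Y$. By (9), $b\ge t$ on $P$. All barriers from $P$ therefore use nearly the same control on $[0,t]$, and
$$|x_y(t)-\bar x(t)-e^{At}(y-\bar y)|\le C\eta\qquad\forall\,y\in P. \tag{11}$$

Let $\beta:=\operatorname{dist}(\bar x(t),\partial\mathcal A_T)+\eta$. Since $r$ is a constant multiple of $dh$, it suffices to show $\beta\ge c\,rd$. We may thus assume that $\beta/r$ is below any prescribed constant.

Choose a unit vector $\xi$ with
$$\sigma:=\max_{z\in\mathcal A_T}\langle\xi,z\rangle\le\langle\xi,\bar x(t)\rangle+\beta,$$
and put $q:=e^{A^\top t}\xi$. Note that $\sigma\ge r_0$ and $|q|\ge c$. Since $x_y(t)\in\mathcal A_T$, (11) gives $\langle q,y-\bar y\rangle\le C_2\beta$ on $P$ for a constant $C_2$.

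Now let $y$ maximise
$$\langle q,y-\bar y\rangle-2C_2\beta\,|y-\bar y|^2/r^2$$
on $P$. The maximum is nonnegative. Hence $|y-\bar y|<r$ and $\langle q,y-\bar y\rangle\ge0$. Together with (11), the latter yields
$$\langle\xi,x_y(t)\rangle\ge\sigma-C\beta. \tag{12}$$
The vector $p:=q-4C_2\beta(y-\bar y)/r^2$ satisfies
$$|p|\ge c,\qquad|p(t)-\xi|\le C\beta/r. \tag{13}$$
By maximality, $\langle p,y'-y\rangle\le O(|y'-y|^2)$ for $y'\in\partial\mathcal A$ near $y$. Proposition 5 shows that $p$ or $-p$ lies in $N(y)$.

If $-p\in N(y)$, then $-p(t)\in N(x_y(t))$ by Proposition 1, and so $\langle p(t),x_y(t)\rangle<0$. This is impossible by (12) and (13). Thus $p\in N(y)$.

The point $y+\frac d2\,p/|p|$ belongs to $\mathcal A_S$. Let $(x,u)$ be a trajectory from it that is admissible on $[0,S]$. Since $t<L$, we have $x(t)\in\mathcal A_T$. Using (3), the minimum condition for $u_y$, and then (12) and (13), we obtain
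$$\frac d2|p|\le\langle p(t),x(t)-x_y(t)\rangle\le\sigma-\langle\xi,x_y(t)\rangle+\frac{C\beta}{r}\le\frac{C\beta}{r}.$$
Hence $\beta\ge c\,rd$, which proves (10).

*Step 3: the selected barrier ends on $\partial X$.* Put $h_1:=\min\{\bar b,\delta/4\}$ and $y_1:=\bar x(\bar b-h_1)$. Then $\mathcal B(y_1,\rho)\subseteq\mathcal A_T$ with $\rho=cd^2\le1$. Indeed, either $y_1=\bar y$, or (10) and (8) apply with $h=\delta/4$. By (8), Proposition 4 applies to $y_1$ with $H=(1+T)/\rho$.

If $\bar b\le\delta/4$, then $D_{\bar y}(\bar b)\le C_1a<\eta$ by Step 1.

If $\bar b>\delta/4$, consider the interval $[\bar b-\delta/4,\bar b]$. There, $u_{\bar y}$ is within $L^1$-distance $Ca$ of both $v$ and $v(y_1)$. Thus $v(y_1)=v$, and
$$D_{\bar y}(\bar b)\le\eta(1+\bar b-\delta/4)+C_1a<\eta(1+\bar b).$$

In both cases, the definition of $b$ forces $\bar b=\theta(\bar y)$. Consequently, $\theta(y_1)=h_1\le\delta/4$ and $h_1\ge cd$.

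*Step 4: contradiction.* Inequality (10) says that this contact is transversal, while Proposition 4(b) says that it is almost tangential. Since $\mathcal A_T\subseteq X$, they combine to
$$c_2d^2h-\eta\le C_1(a+Hh^{3/2})\qquad\forall\,h\in(0,h_1].$$
Choose $h=c\,d^4/H^2$, with $c$ so small that $h\le h_1$ and $C_1Hh^{1/2}\le c_2d^2/2$. Then
$$a\ge c\,d^2h\ge c\,d^{10}(1+T)^{-2},$$
which contradicts (8) for small $c_*$. So (8) fails, and (7) follows. ∎

The exponents in (7) have not been optimised. Letting $\varepsilon\to0$ gives the announced characterisation.

**Corollary 1.** *Let A1–A3 hold. The following are equivalent.*

1. *For some costs satisfying A4 and some $\delta$, $T_{\rm f}(\varepsilon)$ stays bounded as $\varepsilon\to0$.*
2. *For all costs satisfying A4 and all $\delta$, every sufficiently long horizon is recursively feasible on $\mathcal A$.*
3. *The feasible sets are stationary.*

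*Moreover, let $S^\star:=\inf\{S:\mathcal A_S=\mathcal A\}$. For all costs satisfying A4, every horizon $T>S^\star+\delta$ is recursively feasible on $\mathcal A$, and no horizon $T<S^\star-L$ is recursively feasible on $\operatorname{int}\mathcal A$.*

*Proof.* If $T>S^\star+\delta$, every trajectory that is admissible on $[0,T]$ has $x(\delta)\in\mathcal A_{T-\delta}=\mathcal A$. This is the classical argument, and it shows that 3 implies 2. Clearly, 2 implies 1.

Under 1, a single horizon $T$ works for a sequence $\varepsilon\to0$, that is, on $\operatorname{int}\mathcal A$. For any such $T$, (7) gives $\mathcal A_{T+L}=\mathcal A$. ∎

Since $T_{\rm s}\ge T_{\rm f}$, stationarity is also necessary for a bounded stabilising horizon under A1–A4.

**Remark 1.** Three of the hypotheses cannot simply be dropped.

(i) *Assumption A3.* Take $\dot x=x+u$ with $|x|\le2$, $|u|\le1$, as in [2, Example 1], and let $\ell=x^2+u^2$, $F=0$. Here $\mathcal A=[-1,1]$ and $\Delta(S)=e^{-S}$. Nevertheless, each $T\ge\delta+\ln2$ is recursively feasible on $\mathcal A$. Indeed, suppose $x^\star(t_0)=1$ with $t_0\le\delta$. Then $x^\star\ge1$ afterwards, so the costate in (15) below satisfies $q(t)\ge2(e^{T-t}-1)\ge2$ on $[t_0,\delta]$. Thus $u^\star=-1$ and $x^\star=1$ there. The point $-1$ is symmetric.

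(ii) *Polytopic $U$.* Take $A=\begin{pmatrix}1&1\\-1&1\end{pmatrix}$, $B=I$, $X=\mathcal B(0,2)$, $U=\mathcal B(0,1)$, $\ell=|x|^2+|u|^2$ and $F=0$. The matrix $A$ has no real eigenvalue. In rotating coordinates, the system is $\dot x=x+u$. By reflection symmetry, its unique optimal trajectory stays on a line through the origin, which reduces the problem to (i).

(iii) *Strong convexity in $u$.* If $\ell=0$ and $F$ is the gauge function of $\mathcal A$, every horizon is recursively feasible on $\mathcal A$.

## IV. Constrained Linear-Quadratic Case

In this section, $\ell$ is a positive definite quadratic form and $F=0$. We first record an upper bound. It improves the horizon estimate of [2], which rests on a cost bound of order $1/\varepsilon$. Its ingredients are known in discrete time: the convex combination of [12], [1], the exponential convergence of controllable sets [13], [14], and a horizon that is linear in the cost level, cp. [15]. A continuous-time proof is given in the appendix.

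**Proposition 6.** *Let A1 and A2 hold. In the LQ case, $T_{\rm s}(\varepsilon)\le C\ln(e/\varepsilon)$ for all $\varepsilon\in(0,1)$.*

Theorem 1 supplies the matching lower bound.

**Theorem 2.** *Let A1–A3 hold, and suppose that for some $c,\kappa>0$*
$$\Delta(S)\ge c\,e^{-\kappa S}\qquad\forall\,S\ge0. \tag{14}$$
*Then, in the LQ case and for all small $\varepsilon$,*
$$c\ln(1/\varepsilon)\le T_{\rm f}(\varepsilon)\le T_{\rm s}(\varepsilon)\le C\ln(1/\varepsilon).$$
*The first inequality holds for all costs satisfying A4.*

*Proof.* By (7) and (14), a finite $T=T_{\rm f}(\varepsilon)$ satisfies $(1+T)^2e^{10\kappa T}\ge c\,\varepsilon^{-1/(n+1)}$. Taking logarithms gives the lower bound. The upper bound is Proposition 6. ∎

**Example 1.** Condition (14) holds whenever $\mathcal A\subset\operatorname{int}X$. Indeed, a viable control for $y\in\partial\mathcal A$ is then admissible on $[0,S]$ for the state $(1+ce^{-\|A\|S})y$. This situation occurs if $-A$ is Hurwitz and $X$ is large, since viable trajectories then satisfy $x(0)=-\int_0^\infty e^{-As}Bu(s)\,ds$. So Theorem 2 applies to a controllable, exponentially unstable planar oscillator with one bounded input and wide state constraints.

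**Example 2.** Add a rate limit to the plant of Remark 1(i):
$$\dot x_1=x_1+x_2,\qquad\dot x_2=u,\qquad|x_1|\le2,\quad|x_2|\le1,\quad|u|\le1.$$
Steady states now require $u=0$, so A3 holds. We have $\mathcal A\subseteq\{x_1\le1\}$ and $(1+e^{-S},-1)\in\mathcal A_S$, which gives (14). The rate limit thus turns a bounded $T_{\rm f}$ into a logarithmically growing one.

## V. Example: chains of integrators

We now extend the double integrator of [2] to arbitrary order:
$$x_1^{(n)}=u,\qquad|u|\le1,\quad|x_1|\le1,\quad|x_j|\le M\quad(2\le j\le n),$$
where $x_j=x_1^{(j-1)}$. On intervals of length at least one, the bounds on $x_1$ and $u$ imply $|x_j|\le M_n$ for some constant $M_n\ge1$. We take $M\ge M_n$, so that the remaining bounds are redundant on such intervals. Assumptions A1–A3 hold.

**Theorem 3.** *Let $M\ge M_n$ and let A4 hold. If $n\le3$, every sufficiently long horizon is recursively feasible on $\mathcal A$. If $n\ge4$, then (14) holds. Hence $T_{\rm f}(\varepsilon)\ge c\ln(1/\varepsilon)$ for small $\varepsilon$, and in the LQ case both $T_{\rm f}$ and $T_{\rm s}$ have exact order $\ln(1/\varepsilon)$.*

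The threshold mirrors the Landau–Kolmogorov problem, in which orders two and three are the elementary cases [16].

*Proof.* **The case $n\le3$.** By Corollary 1, it suffices to prove stationarity. For $n=1$, we have $\mathcal A=X$. For $n=2$ and $x\in\mathcal A_M$, full braking stops the system within time $M$. The position then lies between its initial value and that of any admissible trajectory, so $x\in\mathcal A$.

Let $n=3$. A state $(z,0,-b)$ with $b\ge0$, $z\le1$ and $z-\frac23b^3\ge-1$ is viable. Indeed, alternating $u=1$ and $u=-1$ for time $2b$ each makes $x_1$ oscillate between $z$ and $z-\frac23b^3$.

Now consider a trajectory that is admissible on $[0,S]$, with $S$ large. It suffices to show that it contains a viable state.

Suppose first that $x_2(t)=0$ for some $t\le S-2M$. By symmetry, we may assume $x_3(t)=-b\le0$. Comparison with the control $u=1$ gives $x_1(t)-\frac23b^3\ge x_1(t+2b)\ge-1$. So $x(t)$ is viable.

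Otherwise, we may assume $x_2>0$ on $[0,S-2M]$. Then there is $t\in[1,S-2M-1]$ with
$$s:=x_2(t)\le2/(S-2M-2).$$
Positivity of $x_2(t\pm\sqrt{2s})$ and $|\ddot x_2|\le1$ give $x_3(t)^2\le2s$. We distinguish two cases.

- If $x_1(t)\ge0$, apply $u=-1$ until $x_2=0$, which takes time at most $4\sqrt s$. The position increases but stays below that of the given trajectory. We arrive at $(z,0,-b)$ with $z\in[0,1]$ and $b\le2\sqrt s$, which is viable.
- If $x_1(t)<0$, apply $u=-1$ until $x_3=-\sqrt{2x_2}$, and then $u=1$ until $x_2=x_3=0$. The position increases by $O(s^{3/2})<1$, so we reach an admissible steady state.

**The case $n\ge4$.** Let $E$ be the Euler spline. It is odd, satisfies $E(t+\omega)=-E(t)$, and $E^{(n)}$ is the sign of the $n$-th derivative of $\sin(\pi t/\omega)$. The half-period $\omega$ is chosen such that $\max|E|=1$. We have $(-1)^jE\ge0$ on $[j\omega,(j+1)\omega]$, and $|E|=1$ exactly at the points $t_j:=(j+\frac12)\omega$.

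Kolmogorov's inequality [17] states the following. If $f^{(n-1)}$ is Lipschitz and $|f|,|f^{(n)}|\le1$ on $\mathbb R$, then $|f'|\le E'(0)$. We construct a function that violates this bound on a finite interval.

Let $0<\eta\le\omega/4$. The control $E^{(n)}$ changes sign at $t_0$ if $n$ is odd and at $\omega$ if $n$ is even. In both cases, there is an interval $I_1\subseteq[t_0-\eta,\,t_1-\omega/4]$ of length $\eta$ on which $E^{(n)}=-1$. Put $I_j:=I_1+(j-1)\omega$, so that $E^{(n)}=(-1)^j$ on $I_j$. Define
$$z_0(t):=t-\frac{2t^3}{t_0^2},\qquad z_j(t):=\frac{(-1)^{j+1}}{\eta}\int_{I_j}\frac{(t-s)_+^{n-1}}{(n-1)!}\,ds\quad(j\ge1),$$
and let $z:=\alpha\sum_{j\ge0}\gamma^jz_j$ with $\alpha>0$ and $\gamma\ge2$. Since $n\ge4$, we have $z_0^{(n)}=0$. Hence $z^{(n)}E^{(n)}\le0$.

With constants independent of $\eta$ and $\gamma$, the following hold for all $j\ge0$:
$$(-1)^jz_j(t_j)\le-3c_3,\qquad\sum_{i<j}\gamma^i|z_i(t_j)|\le C\gamma^{j-1},\qquad|z_{j+1}(t_j)|\le\eta^{n-1}.$$
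The second estimate uses $|z_i(t_j)|\le C(j-i+1)^{n-1}$. The functions $z_i$ with $i\ge j+2$ vanish on $[0,(j+1)\omega]$.

Fix $\gamma$ with $C/\gamma\le c_3$, and then fix $\eta$ with $\gamma\eta^{n-1}\le c_3$. We obtain
$$(-1)^jz(t_j)\le-c_3\alpha\gamma^j,\qquad|z|+|z'|+|z^{(n)}|\le C\alpha\gamma^j\ \text{ on }[j\omega,(j+1)\omega].$$
So $z$ has the sign opposite to $E$ on a neighbourhood of each $t_j$, whose radius is independent of $j$ and $\alpha$. Outside these neighbourhoods, $|E|\le1-c$.

For $S\ge1$, choose $\alpha=c\,\gamma^{-S/\omega}$ with $c$ small. Then $f:=E+z$ satisfies $|f|\le1$ and $|f^{(n)}|\le1$ on $[0,S]$. Thus $x_0:=(f,f',\dots,f^{(n-1)})(0)$ belongs to $\mathcal A_S$.

The derivatives of $f$ of even order below $n$ vanish at $0$. Therefore, the position along a viable trajectory from $x_0/(1+\Delta(S))$ extends to an odd function on $\mathbb R$ to which Kolmogorov's inequality applies. This gives
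$$\frac{E'(0)+\alpha}{1+\Delta(S)}\le E'(0),$$
that is, $\Delta(S)\ge c\,\gamma^{-S/\omega}$. As $\Delta$ is nonincreasing, (14) follows, and Theorem 2 completes the proof. ∎

## VI. Conclusion

Under A1–A4, one horizon is recursively feasible up to the boundary of the viability kernel exactly when the feasible sets are stationary. Tuning the cost changes the shortest such horizon by a bounded amount only. If the feasible sets converge no faster than exponentially, the horizon grows at least logarithmically, and in the LQ case exactly so. This already happens for four integrators.

For asymptotic stability, we have shown that stationarity is necessary, but not that it is sufficient. We have also not characterised the plants that violate A2 or A3, or determined the growth rate when the gap decays faster than exponentially without vanishing.

## References

[1] A. Boccia, L. Grüne and K. Worthmann, "Stability and feasibility of state constrained MPC without stabilizing terminal constraints," *Systems & Control Letters*, vol. 72, pp. 14–21, 2014.

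[2] W. Esterhuizen, K. Worthmann and S. Streif, "Recursive feasibility of continuous-time model predictive control without stabilising constraints," *IEEE Control Systems Letters*, doi:10.1109/LCSYS.2020.3001514; arXiv:2003.07598, 2020.

[3] J. A. De Doná and J. Lévine, "On barriers in state and input constrained nonlinear systems," *SIAM J. Control Optim.*, vol. 51, no. 4, pp. 3208–3234, 2013.

[4] E. C. Kerrigan and J. M. Maciejowski, "Invariant sets for constrained nonlinear discrete-time systems with application to feasibility in model predictive control," in *Proc. 39th IEEE Conf. on Decision and Control*, 2000.

[5] A. Boccia, L. Grüne and K. Worthmann, "Stability and feasibility of state-constrained linear MPC without stabilizing terminal constraints," in *Proc. 21st Int. Symp. Math. Theory Networks Syst.*, 2014, pp. 453–460.

[6] J. Löfberg, "Oops! I cannot do it again: Testing for recursive feasibility in MPC," *Automatica*, vol. 48, no. 3, pp. 550–555, 2012.

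[7] D. Limon, T. Alamo, F. Salas and E. F. Camacho, "On the stability of constrained MPC without terminal constraint," *IEEE Trans. Automat. Control*, vol. 51, no. 5, pp. 832–836, 2006.

[8] M. Perez, I. Sanchez, F. Fele and D. Limon, "On the recursive feasibility and stability of MPC without terminal constraints," arXiv:2611.23017, 2026.

[9] W. W. Hager, "Lipschitz continuity for constrained processes," *SIAM J. Control Optim.*, vol. 17, no. 3, pp. 321–338, 1979.

[10] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko, *The Mathematical Theory of Optimal Processes*. Interscience, 1962.

[11] A. Carbery, M. Christ and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, vol. 12, no. 4, pp. 981–1015, 1999.

[12] R. Gondhalekar, J. Imura and K. Kashima, "Controlled invariant feasibility — a general approach to enforcing strong feasibility in MPC applied to move-blocking," *Automatica*, vol. 45, no. 12, pp. 2869–2875, 2009.

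[13] M. Cwikel and P.-O. Gutman, "Convergence of an algorithm to find maximal state constraint sets for discrete-time linear dynamical systems with bounded controls and states," *IEEE Trans. Automat. Control*, vol. 31, no. 5, pp. 457–459, 1986.

[14] Z. Liu and N. Ozay, "On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems," arXiv:2207.04726, 2022.

[15] J. Köhler and F. Allgöwer, "Stability and performance in MPC using a finite-tail cost," *IFAC-PapersOnLine*, vol. 54, no. 6, pp. 166–171, 2021.

[16] I. J. Schoenberg, "The elementary cases of Landau's problem of inequalities between derivatives," *Amer. Math. Monthly*, vol. 80, no. 2, pp. 121–158, 1973.

[17] A. N. Kolmogorov, "On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval," *Amer. Math. Soc. Translations*, no. 4, 1949.

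[18] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*. North-Holland, 1976.

## Appendix

### A. Proof of Proposition 3

*Multipliers.* We have $(1+c\rho)x_0\in\mathcal A_T$. Scaling an admissible trajectory from this point gives a trajectory from $x_0$ that keeps distance at least $c\rho$ from $\partial X$ on $[0,T]$. So Slater's condition holds for the state constraint in $C([0,T];\mathbb R^n)$.

The sum and chain rules for subdifferentials [18, Ch. I, §5] therefore yield $\zeta\in\partial F(x^\star(T))$ and an $\mathbb R^n$-valued measure $\nu$ with two properties. First, $\int\langle z-x^\star,d\nu\rangle\le0$ for every continuous $z:[0,T]\to X$. Second, the costate
$$q(t):=e^{A^\top(T-t)}\zeta+\int_t^Te^{A^\top(s-t)}\nabla_x\ell(x^\star,u^\star)\,ds+\int_{(t,T]}e^{A^\top(s-t)}\,d\nu(s) \tag{15}$$
satisfies, for almost all $t$,
$$\big\langle\nabla_u\ell(x^\star(t),u^\star(t))+B^\top q(t),\,u-u^\star(t)\big\rangle\ge0\qquad\forall\,u\in U. \tag{16}$$
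The measure $\nu$ vanishes where $x^\star\in\operatorname{int}X$, in particular on $[0,c\rho]$.

By convexity of the cost and (16), every trajectory $(x,u)$ obeys
$$J_T(x,u)-J_T(x^\star,u^\star)\ge\langle q(0),x(0)-x_0\rangle-\int\langle x-x^\star,d\nu\rangle.$$
For admissible trajectories, the left side is at most $C(1+T)$. Inserting admissible trajectories from all points of $\mathcal B(x_0,\rho)$ gives $|q(0)|\le CH$. Inserting the Slater trajectory gives $|\nu|([0,T])\le CH$. Hence $|q|\le CH$ on $[0,\delta]$, and for $0\le s<s+h\le\delta$
$$q(s+h)-q(s)=-\nu((s,s+h])+O(Hh). \tag{17}$$

*Difference quotients.* Let $0<h<\min\{c\rho,\delta/4\}$ and write $\partial_hf(s):=f(s+h)-f(s)$. Add (16) at time $s$, with $u=u^\star(s+h)$, to (16) at time $s+h$, with $u=u^\star(s)$. By A4 and (17), for almost all $s\le3\delta/4$,
$$c\,|\partial_hu^\star|^2\le\langle\nu((s,s+h]),B\,\partial_hu^\star\rangle+CHh\,|\partial_hu^\star|.$$
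Since $B\,\partial_hu^\star=\partial_h\dot x^\star+O(h)$, Young's inequality gives
$$c\,|\partial_hu^\star|^2\le\langle\nu((s,s+h]),\partial_h\dot x^\star\rangle+Ch\,|\nu|((s,s+h])+CH^2h^2. \tag{18}$$

Let $\chi:[0,T]\to[0,1]$ be a fixed Lipschitz function that equals $1$ on $[0,\delta/2]$ and vanishes beyond $3\delta/4$. Multiply (18) by $\chi(s)$ and integrate. The last two terms contribute at most $CH^2h^2$. As $\nu$ vanishes on $[0,h]$, Fubini's theorem turns the first term into
$$\int\Big\langle\int_{t-h}^t\chi(s)\,\partial_h\dot x^\star(s)\,ds,\ d\nu(t)\Big\rangle=\int\chi(t)\big\langle x^\star(t+h)-2x^\star(t)+x^\star(t-h),\,d\nu(t)\big\rangle+O(Hh^2).$$
The integral on the right is nonpositive. To see this, extend $x^\star$ by constants outside $[0,T]$, and apply the first property of $\nu$ to the two functions $z=(1-\chi)x^\star+\chi\,x^\star(\cdot\pm h)$.

Thus $\int_0^{\delta/2}|\partial_hu^\star|^2\,ds\le CH^2h^2$ for all small $h$. It follows that $u^\star$ has a weak derivative on $(0,\delta/2)$ with $L^2$-norm at most $CH$. The Cauchy–Schwarz inequality gives the assertion. ∎

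### B. Proof of Proposition 6

Let $V_T$ and $V_\infty$ be the value functions for horizon $T$ and for the infinite horizon.

*Cost bound.* Fix a stabilising linear feedback. There are $k\ge2$ and $t_1>0$ such that its trajectory $w'=(x',u')$ from any $y\in\mathcal A$ stays in $k(X\times U)$ and satisfies $x'(t_1)\in\frac12\mathcal A$. Let $w$ be a viable trajectory from $y$. Then
$$(1-\varepsilon)\Big[\Big(1-\frac\varepsilon k\Big)w+\frac\varepsilon k\,w'\Big]$$
is a viable trajectory from $(1-\varepsilon)y$, because $(1-\varepsilon)(1+\varepsilon)\le1$. At time $t_1$, it lies in $(1-\varepsilon)(1-\frac{\varepsilon}{2k})\mathcal A$.

As long as $1-\varepsilon\ge1/k$, this multiplies the margin $\varepsilon$ by at least $1+1/(2k^2)$. After $O(\ln(e/\varepsilon))$ repetitions, the state is in $\mathcal N:=k^{-1}\mathcal A$, where the linear feedback is admissible. Hence $V_\infty(x)\le C|x|^2$ on $\mathcal N$, and
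$$V_\infty\le\bar V:=C\ln(e/\varepsilon)\quad\text{on }(1-\varepsilon)\mathcal A.$$

*Horizon.* Choose $\gamma,\mu>0$ such that $V_\infty(x)\le\gamma\,\ell(x,u)$ for $x\in\mathcal N$ and $\ell(x,u)\ge\mu$ for $x\notin\mathcal N$, for all $u$. Let $V_T(x_0)\le\bar V$, and write $\ell(t)$ for the stage cost along the optimal trajectory from $x_0$. The remaining cost $W(t):=\int_t^T\ell(s)\,ds\le V_\infty(x^\star(t))$ satisfies $-\dot W\ge\min\{\mu,W/\gamma\}$.

Put $W_0:=\min\{V_T(x_0),\gamma\mu\}$. For $T\ge\bar V/\mu+\delta+T_0$ with $T_0\ge\delta$, we get
$$W(T-\delta)\le W_0\,e^{-T_0/\gamma}.$$
If the constant $T_0$ is large, there is $\hat t\in[T-\delta,T]$ with $\ell(\hat t)\le W(T-\delta)/\delta<\mu$. Then $x^\star(\hat t)\in\mathcal N$. Continuing optimally from this point gives
$$V_T(x^\star(\delta))\le V_T(x_0)-\int_0^\delta\ell(s)\,ds+\frac\gamma\delta\,W_0\,e^{-T_0/\gamma}.$$
Moreover, $\int_0^\delta\ell(s)\,ds\ge c|x_0|^2\ge cW_0$. So, for large $T_0$, the last term is at most $\frac12\int_0^\delta\ell(s)\,ds$.

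The set $\{V_T\le\bar V\}\supseteq(1-\varepsilon)\mathcal A$ is therefore invariant at the sampling times, and the closed-loop cost is at most $2V_T(x_0)$. Since $\big|\frac{d}{dt}|x|^2\big|\le C\ell$, the state converges to zero. For $x_0\in\mathcal N$, the same estimate gives $|x(t)|\le C|x_0|$, which is Lyapunov stability. ∎
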